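# The Price of an Unknown Support in Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A private synthetic-data mechanism that is told a set $S\subseteq[0,1]^d$ containing the data can be tailored to that set. We ask how much this information is worth. Let $R_\varepsilon(S)$ be the minimax $1$-Wasserstein error of $\varepsilon$-differentially private mechanisms designed for $n$ records in $S$, where $\varepsilon\le1$. We construct one $\varepsilon$-differentially private mechanism whose error is
$$O\Big(d\,R_\varepsilon(S)+\frac d{\varepsilon n}\Big)$$
on every set $S$ simultaneously. There is no regularity assumption and no logarithmic loss, and the factor $d$ is optimal. The main ingredient is a lower bound with an absolute constant: up to an additive $1/(\varepsilon n)$, the error $R_\varepsilon(S)$ dominates the truncated integral of the packing numbers of $S$. For unknown supports of integer packing-growth dimension $2\le k<d$, we obtain the minimax rate $(d/\varepsilon n)^{1/k}$ up to absolute constants. The results are information-theoretic.

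## 1 Introduction

The accuracy of private synthetic data depends on where the data lie. On $[0,1]^d$ with $d\ge2$, the optimal Wasserstein error has order $(\varepsilon n)^{-1/d}$, and it is attained by the Private Measure Mechanism (PMM) [2, 3]. On smaller sets the error can be much lower.

Zare Moayedi, Asadi, Yassaee and Aminian [1] show that this improvement is available when the set is unknown. Their Adaptive Pruned-PMM attains the exponent $1/k$ on supports of packing-growth dimension $k\ge2$. Their lower bound has the same exponent, but it concerns a better-informed mechanism, which is given the support $S$ and need only be private on $S^n$.

Equal exponents on power-law sets leave a basic question open: **how much can a mechanism gain from being told its support?** A general set may look different at every location and scale, and a tailored mechanism can exploit any of this structure. Even on a curve, the construction of [2] improves on the hierarchical bound by an unbounded factor.

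### 1.1 Our Approach

We compete with the best mechanism for $S$ without identifying it or computing its error. We first release a finite set $T$ that approximates the data. We then round the data to $T$ and add nearly optimal noise for $T$. The extra error is controlled by an integral of the packing numbers of $S$.

Most of the work goes into showing that every mechanism pays this integral, even one that knows $S$. A packing argument at a single scale does not suffice, since unboundedly many scales may contribute.

**Main results (informal).** Not knowing the support costs a factor $\Theta(d)$ in error, apart from an additive $O(d/\varepsilon n)$. In fixed dimension, one mechanism is therefore minimax optimal on all supports at once, up to a constant factor and an additive $O(1/\varepsilon n)$.

**Our contributions.**

1. We give a mechanism that competes with every support-specific mechanism (Theorem 1).
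2. We prove an entropy-integral lower bound for arbitrary supports, with a constant independent of $d$ (Theorem 2).
3. We show that the factor $d$ and an additive term are necessary. We also determine the ambient-dimension dependence of the minimax rate under packing growth, a question raised in [1] (Proposition 1).

### 1.2 Related Work

For $k\ge2$, the bound of [1] has order $(d/(k-1))^{2/k}(\varepsilon n)^{-1/k}$ plus a selection penalty, with a constant depending on external packing numbers. For $k=1$, the penalty dominates and decays as $n^{-(d+1)/(2d)}$. He [4] uses PrivTree to obtain Euclidean error $C_kd^{3/2}(Ad\log(\varepsilon n)/\varepsilon n)^{1/k}$ when the covering numbers are at most $At^{-k}$ and $k>2$. A sum shaped like our integral appears there as an upper bound on resolution error.

The closest question is that of Feldman, McMillan, Sivakumar and Talwar [5]. In density estimation, they compete with algorithms that know the density up to a constant factor, and hence know its support. Their benchmark is finer than ours, and they lose polylogarithmic factors in both error and sample size. We find the sharp loss for the support benchmark.

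**Techniques.** Releasing candidate centers and then noisy weights is standard in private clustering. The privacy of our first stage follows the method of Ghazi et al. [6], which combines one-sided threshold tests with subsampling. Removing a fixed number of records after each success is the slicing device studied in [7].

Reductions to data-independent noise appear in [8]. We need one that preserves pure privacy at bounded sample size and produces a smooth density. Recent tight lower bounds for continual counting [9, 10] accumulate privacy loss along a complete tree. Our Lemma 7 does so for arbitrary sets with unequal errors, by integration by parts. Its formulation as a growth condition follows Talagrand [11].

### 1.3 Organization

Sections 2 and 3 fix notation and treat known supports. Section 4 describes the mechanism, and Sections 5 and 6 state the upper and lower bounds. The appendices contain the full proofs.

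## 2 Preliminaries

**Notation and setup.** Let $\Omega=[0,1]^d$ and $\rho(x,y)=\|x-y\|_\infty$. The closed ball of radius $r$ about $x$ in $\mathbb R^d$ is $B(x,r)$, and $t_j=2^{-j}$. Throughout, $0<\varepsilon\le1$ and $S\subseteq\Omega$ is nonempty. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. The empirical measure of a dataset $X$ is $\mu_X$.

**Wasserstein utility.** For finite $F\subseteq\Omega$, let $\mathcal Z(F)$ be the space of signed measures on $F$ with total mass zero. Write $\|z\|_1=\sum_x|z(\{x\})|$ and $\|z\|=\sup_{\operatorname{Lip}(\phi)\le1}\int\phi\,dz$. Thus $W_1(\mu_X,\mu_Y)=\|\mu_X-\mu_Y\|$.

**Differential privacy.** A mechanism is $\varepsilon$-DP if replacing one record changes the probability of any output event by a factor of at most $e^\varepsilon$. Define
$$\operatorname{Err}(\mathcal M,S)=\sup_{X\in S^n}\mathbb E\,W_1(\mu_X,\mu_{\mathcal M(X)}),\qquad R_\varepsilon(S)=\inf_{\mathcal M}\operatorname{Err}(\mathcal M,S).$$
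The infimum is over all $\varepsilon$-DP mechanisms from $S^n$ to nonempty finite datasets in $\Omega$.

**Packing numbers.** Let $N(S,t)$ be the largest size of a subset of $S$ with pairwise distances at least $t$. The *truncated entropy integral* is
$$J(S,u)=\int_0^1\min\Big\{1,\frac{N(S,t)}u\Big\}\,dt .$$
It satisfies $\min\{1,1/u\}\le J(S,u)\le J(S,u/d)\le d\,J(S,u)$.

## 3 Background on Release over a Known Support

A *noise for $F$* is a random $Z\in\mathcal Z(F')$, for some finite $F'\supseteq F$, such that
$$\Pr(Z+h\in E)\le e^{\|h\|_1}\Pr(Z\in E)\qquad\text{for all }h\in\mathcal Z(F)\text{ and Borel }E.$$
Let $\Gamma(F)$ be the infimum of $\mathbb E\|Z\|$ over all noises for $F$.

**Lemma 1 (Transferring noise).** For nonempty finite $T,F\subseteq\Omega$,
$$\sqrt{\Gamma(T)}\le\sqrt{\Gamma(F)}+\Big(\sum_{v\in T}\rho(v,F)\Big)^{1/2}.$$

*Proof.* Let $\pi:T\to F$ be a nearest-point map and let $Z$ be a noise for $F$. For independent standard Laplace variables $\lambda_v$ and $0<\theta<1$, set
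$$Z'=\frac Z\theta+\frac1{1-\theta}\sum_{v\in T}\lambda_v(\delta_v-\delta_{\pi v}).$$
Shifting $Z$ by $\theta\pi_\#h$ and $\lambda$ by $(1-\theta)h$ shifts $Z'$ by $h\in\mathcal Z(T)$. Since $\|\pi_\#h\|_1\le\|h\|_1$, the variable $Z'$ is a noise for $T$. Take expected norms and optimize over $\theta$. ∎

**Synthetic data.** For each finite $T$, fix a noise $Z_T$ with $\mathbb E\|Z_T\|\le\Gamma(T)+1$. The procedure $\operatorname{Release}(X,T)$ rounds each record to a nearest point of $T$, obtaining $X'$. It outputs a $Y\in T^n$ minimizing $\|\mu_Y-\mu_{X'}-\frac4{\varepsilon n}Z_T\|$. A projection step of this kind is used in [3].

Replacing one record moves $\mu_{X'}$ by at most $2/n$ in $\|\cdot\|_1$, so Release is $\varepsilon/2$-DP. Since $X'$ is a candidate for $Y$,
$$\mathbb E\,W_1(\mu_X,\mu_Y)\le\frac1n\sum_i\rho(x_i,T)+\frac{8(\Gamma(T)+1)}{\varepsilon n}.\tag{1}$$

**The hierarchical bound.** Start from one point of $S$ and apply Lemma 1 along maximal $t_j$-separated subsets of $S$. With (1), this recovers the PMM bound of [3] in the form
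$$R_\varepsilon(S)\lesssim t_\ell+\frac1{\varepsilon n}\Big(\sum_{j=0}^\ell\sqrt{t_jN(S,t_j)}\Big)^2\qquad(\ell\ge0).\tag{2}$$

## 4 Algorithms

The first stage grows a net from coarse to fine scales. Each record pays for at most one net point, so the privacy budget need not be divided among levels.

> **Algorithm 1: Private Net**
>
> 1. Set $p=\varepsilon/5$, $q=7d$, $L=\lceil\log_2n\rceil$ and $T_0=\{0\}$.
> 2. Sample each record independently with probability $p$. The sampled records are *live*.
> 3. For $j=1,\dots,L$, start with $T_j=\emptyset$. Scan, in lexicographic order, the points $v\in t_j\mathbb Z^d\cap\Omega$ with $\rho(v,T_{j-1})\le9t_j$:
>    - If $\rho(v,T_j)\le3t_j$, skip $v$.
>    - Otherwise let $g=\min\{q,\text{ number of live records in }B(v,t_j)\}$.
>    - With probability $2^{g-q}$, *accept* $v$: add it to $T_j$, and retire the $g$ live records in $B(v,t_j)$ of smallest index.
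> 4. Output $T=\bigcup_jT_j$.

Here $\rho(v,\emptyset)=\infty$. The full mechanism $\mathcal U$ runs Algorithm 1 and then returns $\operatorname{Release}(X,T)$, using fresh randomness. It depends only on $d$, $n$ and $\varepsilon$.

## 5 Theoretical Guarantees

**Theorem 1 (One mechanism for all supports).** The mechanism $\mathcal U$ is $\varepsilon$-DP on $\Omega^n$. For every $S\subseteq\Omega$,
$$\operatorname{Err}(\mathcal U,S)\ \lesssim\ R_\varepsilon(S)+J(S,\varepsilon n/d)\ \lesssim\ \min\big\{d\,R_\varepsilon(S),\ R_{\varepsilon/d}(S)\big\}+\frac d{\varepsilon n}.$$

*Proof sketch.* Take a greedy net $F\subseteq S$ of about $\varepsilon n/2$ points. Any mechanism for $S$ can be converted into a noise for $F$ of comparable error (Lemma 6). The data are close to $T$, and $T$ is close to $F$ (Lemma 4). Lemma 1 and (1) then give the first inequality. The second follows from Theorem 2 below. See Appendix D.

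**Corollary 1 (Rates under packing growth).** Let $\varepsilon n\ge2$, and suppose that $N(S,t)\le At^{-k}$ for $0<t\le1$. Then
$$\operatorname{Err}(\mathcal U,S)\lesssim\begin{cases}A\,\dfrac{\log^2(\varepsilon n)+d\log(\varepsilon n)}{\varepsilon n},&k=1,\\[2mm]\Big(\dfrac{Ad}{\varepsilon n}\Big)^{1/k},&k\ge2.\end{cases}$$
If $S$ lies on an unknown curve of length at most one, then
$$\operatorname{Err}(\mathcal U,S)\lesssim\frac{\log^{3/2}(\varepsilon n)+d\log(\varepsilon n)}{\varepsilon n}.$$

The external packing condition of [1] implies the hypothesis with $A=C_{\rm pack}$. No selection penalty appears.

## 6 Lower Bound and Sharpness

**Theorem 2 (Entropy-integral lower bound).** For every $S\subseteq\Omega$,
$$\int_0^1\min\Big\{1,\frac{N(S,t)}{\varepsilon n}\Big\}\,dt\ \lesssim\ R_\varepsilon(S)+\frac1{\varepsilon n}.$$

*Proof sketch.* From a mechanism we construct a monotone set function with values in $[0,1]$. When three disjoint sets are merged, it grows by a multiple of the reciprocal of a counting error (Lemma 7). Counting errors are bounded by cuts in the expected transport plan.

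Consider a ball of radius $r$ in a packing. If its cuts are comparable at nearby radii, we charge $r$ to the growth of the set function, which telescopes across scales. Otherwise we charge $r$ directly to the transport cost (Lemma 8). See Appendix C.

Let $\mathcal S_k$ be the class of sets $S\subseteq\Omega$ with $N(S,t)\le(2/t)^k$ for all $0<t\le1$. In the next statement, $\mathcal M$ ranges over $\varepsilon$-DP mechanisms on $\Omega^n$.

**Proposition 1 (Sharpness).**

(a) Let $d\ge3$, and let $1\le b\le\sqrt{\varepsilon n/d}$ be an integer. For every $\mathcal M$ there is a set $S$ with
$$R_\varepsilon(S)\lesssim\frac b{\varepsilon n}\qquad\text{and}\qquad\operatorname{Err}(\mathcal M,S)\gtrsim\frac{db}{\varepsilon n}.$$

(b) Let $2\le k<d$ be integers and let $\varepsilon n\ge d$. Every $S\in\mathcal S_k$ has $R_\varepsilon(S)\lesssim(\varepsilon n)^{-1/k}$, whereas
$$\inf_{\mathcal M}\sup_{S\in\mathcal S_k}\operatorname{Err}(\mathcal M,S)\asymp\Big(\frac d{\varepsilon n}\Big)^{1/k}.$$

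(c) There is an absolute constant $C$ with the following property. If $K\ge1$, $\varepsilon n\ge CK$, and $\operatorname{Err}(\mathcal M,S)\le KR_\varepsilon(S)+\beta/(\varepsilon n)$ for all $S$, then $\beta\ge e^{-CK}$.

The proof is in Appendix D.

## 7 Conclusion

Up to the additive term, knowing the support is worth a factor of order at most $d$, and some supports attain this factor. The reason is that finding the support costs at most $d$ times an entropy integral that every private mechanism already pays.

**Limitations.** Algorithm 1 scans exponentially many candidates in $d$, and we have no efficient sampler for the nearly optimal noises $Z_T$. The mechanism therefore lacks the near-linear running time of [1]. The absolute constants are very large, and we report no experiments. Theorem 2 is a lower bound and does not give a formula for $R_\varepsilon(S)$.

## References

[1] R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363.

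[2] M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields*, 2024.

[3] Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT 2023.

[4] Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624.

[5] V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. NeurIPS 2024.

[6] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML 2024.

[7] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[8] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.

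[9] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

[10] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

[11] M. Talagrand. *The Generic Chaining*. Springer, 2005.

## Appendix A. Analysis of the Private Net

### A.1 Privacy

**Lemma 3.** Algorithm 1 is $\varepsilon/2$-DP.

*Proof.* Compare a run on a fixed sample with a run on the same sample plus record $i$. Fix a sequence of accept and reject decisions. This sequence determines which points are tested.

At all times, the second live set equals the first together with at most one extra record. Indeed, only an acceptance whose ball contains the extra record treats the two runs differently. If that ball holds fewer than $q$ other live records, both runs empty it and the live sets become equal. Otherwise each run retires its first $q$ records in the ball, and exactly one extra record remains.

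Consequently each $g$ is at least as large in the second run, so each rejection is no more likely. The sum of $g$ over acceptances is the number of retired records, and it increases by at most one. Hence the probability of the decision sequence at most doubles.

The output law is therefore $(1-p)Q+pQ'$, where $Q$ does not depend on $x_i$ and $0\le Q'\le2Q$. Replacing $x_i$ changes this law by a factor of at most $(1+p)/(1-p)\le e^{\varepsilon/2}$. ∎

### A.2 Accuracy

**Lemma 4.** Put $u=\varepsilon n/d$ and assume $N(S,1/2)\le u$. Let $X\in S^n$, let $F\subseteq\Omega$ be finite and nonempty, and put $\eta=\sup_{x\in S}\rho(x,F)$. Then
$$\mathbb E\Big[\frac1n\sum_i\rho(x_i,T)+\frac1{\varepsilon n}\sum_{v\in T}\rho(v,F)\Big]\lesssim\eta+J(S,u).$$

*Proof.* Write $N_j=N(S,t_j/2)$, and let $\ell\le L$ be the largest index with $N_\ell\le u$. Then
$$t_\ell+\frac1u\sum_{j\le\ell}t_jN_j\lesssim J(S,u).\tag{3}$$
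To bound the sum, integrate over the intervals $[t_j/4,t_j/2]$. If $\ell<L$, then $N(S,t_\ell/4)>u$, so $J(S,u)\ge t_\ell/4$. If $\ell=L$, then $t_\ell\le1/u\le J(S,u)$.

Let $a_j$ count the points accepted at level $j$ with $g\ge1$, and set $a_0=1$. For $j\ge1$, these points are more than $3t_j$ apart and each is within $t_j$ of $S$. Each also retires a record. Hence
$$a_j\le N_j,\qquad\mathbb E\sum_{j\ge1}a_j\le pn.\tag{4}$$

*Step 1: sampled records.* Call $x$ *served at level $j$* if $\rho(x,T_j)\le4t_j$. Every point is served at level $0$. Rounding a maximal $t_j/2$-separated subset of $S$ to the grid gives a partition of $S$ into at most $N_j$ cells. Each cell lies in a ball $B(v,t_j)$ with $v\in t_j\mathbb Z^d\cap\Omega$.

Suppose a point of this cell is served at level $j-1$ but not at level $j$. Then $\rho(v,T_{j-1})\le9t_j$ and $\rho(v,T_j)>3t_j$. So $v$ was tested and rejected, and the cell then held fewer than $q$ live records.

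At most $q\sum_{i\le j}N_i$ records are retired through level $j$. Classify the remaining sampled records by the first level at which they are not served. It follows that at most $2q\sum_{i\le j}N_i$ sampled records are not served at level $j$.

*Step 2: all records.* Suppose a level-$j$ cell $c$ contains $n_c\ge1$ records, of which $n_c'$ are sampled. Since $2y-n_c\le y^2/n_c$ for every real $y$,
$$\mathbb E(n_c-2n_c'/p)_+\le\mathbb E(n_c-n_c'/p)^2/n_c\le1/p.$$
If $\rho(x_i,T)>6t_j$, then no point in the cell of $x_i$ is served at level $j$. Therefore
$$\mathbb E\,\#\{i:\rho(x_i,T)>6t_j\}\le\frac{4q+1}p\sum_{i\le j}N_i.$$
Now use $\rho(x,T)\le6t_\ell+\sum_{j=1}^\ell6t_j\mathbf 1\{\rho(x,T)>6t_j\}$ and exchange the sums. By (3), the first term in the lemma has expectation $\lesssim J(S,u)$.

*Step 3: net points.* Let $\Phi_j=\sum_{v\in T_j}(\rho(v,F)+9t_j)$. Each point of $T_{j-1}$ generates at most $19^d$ candidates. The summand of such a candidate is at most that of the generating point, because $18t_j=9t_{j-1}$.

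Given $T_{j-1}$, a candidate is accepted with $g=0$ with probability at most $2^{-7d}$, and $19^d2^{-7d}\le1/4$. Thus $\Phi_0\le10$ and
$$\mathbb E\Phi_j\le(\eta+10t_j)\,\mathbb Ea_j+\tfrac14\mathbb E\Phi_{j-1}.$$
Summing, and using (4) and $\varepsilon n\ge1$, gives
$$\mathbb E\sum_j\Phi_j\lesssim(\eta+t_\ell)\varepsilon n+\sum_{j\le\ell}t_jN_j.$$
Divide by $\varepsilon n$ and apply (3). ∎

## Appendix B. From a Mechanism to Smooth Noise

Let $F=\{z_0,\dots,z_m\}$ with $m\ge1$. Identify $w\in\mathbb R^m$ with $\sum_iw_i(\delta_{z_i}-\delta_{z_0})\in\mathcal Z(F)$. Call a random $Z\in\mathbb R^m$ *smooth* if it has a positive density whose logarithm is $1$-Lipschitz for the $\ell_1$ norm. A smooth vector is a noise for $F$.

Call $Z$ *$(h,a)$-stable* if $\Pr(Z\pm he_i\in E)\le e^a\Pr(Z\in E)$ for all $i$, both signs and all Borel $E$. Adding an independent vector preserves stability.

**Lemma 5 (Halving the step).** Let $Z$ be $(2h,a)$-stable. Let $U_1,\dots,U_K$, with $K\ge2$, be i.i.d., $(h,b)$-stable and independent of $Z$. Then $Z'=Z+\sum_lU_l$ is $(h,a')$-stable, where
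$$2a'=a+\frac{\sinh^2b}{K-1}.$$

*Proof.* Fix $v=\pm he_i$. Let $L_l\in[e^{-b},e^b]$ be the density of the law of $U_l+v$ with respect to that of $U_l$, evaluated at $U_l$. Let $\bar L$ be the average of the $L_l$.

With respect to the law of $Z'$, the law of $Z'+v$ has density $\mathbb E[\bar L\mid Z']$. For $l\ne l'$, the law of $Z'+2v$ has density $\mathbb E[L_lL_{l'}\mid Z']$, which is therefore at most $e^a$. Moreover,
$$\bar L^2=\frac1{K(K-1)}\sum_{l\ne l'}L_lL_{l'}+\frac1{K(K-1)}\sum_l(L_l-\bar L)^2 .$$
The last term is at most $\sinh^2b/(K-1)$. By Jensen's inequality,
$$\mathbb E[\bar L\mid Z']^2\le e^a+\frac{\sinh^2b}{K-1}\le e^{2a'}.\qquad∎$$

**Lemma 6 (Extracting noise).** If $F\subseteq S$ and $m\le\varepsilon n/2$, then there is a smooth $Z$ with $\mathbb E\|Z\|\lesssim\varepsilon nR_\varepsilon(S)+1$.

*Proof. Step 1: integer shifts.* Take an $\varepsilon$-DP mechanism on $S^n$ with error at most $R'=R_\varepsilon(S)+1/(\varepsilon n)$. Permute its input at random, so that its law depends only on the input multiset. Round its output to $F$, which at most doubles its error on $F^n$.

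For $g\in\mathbb Z_{\ge0}^m$, list $g_1$ copies of $z_1$, then $g_2$ copies of $z_2$, and so on, followed by infinitely many copies of $z_0$. Let $X(g)$ consist of the first $n$ entries. As multisets, $X(g)$ and $X(g+e_i)$ differ by at most one replacement.

Let $G$ have independent coordinates with $\Pr(G_i=s)=(1-e^{-\varepsilon})e^{-\varepsilon s}$ for integers $s\ge0$. Let $Y$ be the output on $X(G)$, and put $\Xi=n(\mu_Y-\delta_{z_0})-G$. Comparing the event $G=g+e_i$ with the event $G=g$, and summing over $g$, gives
$$\Pr(\Xi+e_i\in E)\ge e^{-2\varepsilon}\Pr(\Xi\in E).$$
Let $Z_0$ be the difference of two independent copies of $\Xi$. It satisfies this inequality for both $e_i$ and $-e_i$, so it is $(1,2\varepsilon)$-stable.

Since $\mathbb Ee^{\varepsilon G_i/2}\le2$, we have $\mathbb E(\sum_iG_i-n)_+\le(2/\varepsilon)2^me^{-\varepsilon n/2}\le2/\varepsilon$. Therefore $\mathbb E\|Z_0\|\le4nR'+4/\varepsilon\le8nR'$.

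*Step 2: dyadic shifts.* We construct $(2^{-j},a_j)$-stable vectors $Z_j$ with $2^ja_j\le3\varepsilon$, starting from $a_0=2\varepsilon$. Given $Z_0,\dots,Z_j$, put $i=\lceil2j/3\rceil\le j$ and
$$Z_{j+1}=Z_j+2^{i-j-1}\sum_{l=1}^{1000}Z_i^{(l)},$$
where the $Z_i^{(l)}$ are fresh independent copies of $Z_i$. Each scaled copy is $(2^{-j-1},a_i)$-stable. Since $\sinh x\le4x$ on $[0,3]$, Lemma 5 gives
$$2^{j+1}a_{j+1}\le2^ja_j+\tfrac{144}{999}\,\varepsilon\,2^{-j/3}.$$
These increments sum to less than $\varepsilon$, which closes the induction. Since $2^{i-j-1}\le2^{-j/3}$, we also have
$$\sup_j\mathbb E\|Z_j\|\le\mathbb E\|Z_0\|\prod_{j\ge0}\big(1+1000\cdot2^{-j/3}\big)\lesssim nR'.$$

*Step 3: interpolation.* The integer vector $D=\lfloor2^jZ_j\rfloor$ is $(1,a_j)$-stable. Add independent vectors $U,U'$ uniform on $[-\frac12,\frac12]^m$. The density $f$ of $D+U+U'$ is the multilinear interpolation of the probability mass function of $D$. It is positive, and $|\partial_if|\le(e^{a_j}-1)f$ almost everywhere.

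For large $j$ we have $e^{a_j}-1\le4\varepsilon2^{-j}$, so $Z=4\varepsilon2^{-j}(D+U+U')$ is smooth. Finally, $\mathbb E\|Z\|\le4\varepsilon(\mathbb E\|Z_j\|+2m2^{-j})\lesssim\varepsilon nR'$ for large $j$. ∎

## Appendix C. Main Lower Bound

In Sections C.1–C.4, fix $F=\{z_0,\dots,z_m\}$ and a smooth $Z$ with density $f$ and $W:=\mathbb E\|Z\|<\infty$. Coordinates are indexed by $F^*=F\setminus\{z_0\}$. We will prove
$$\int_0^1N(F,t)\,dt\lesssim W+1.\tag{5}$$

### C.1 A growth condition

For nonempty $A\subseteq F^*$, let $\sigma(A)=\mathbb E|Z(A)|$. Smoothness gives $\Pr(Z(A)\in E+s)\ge e^{-|s|}\Pr(Z(A)\in E)$. Integrating over $s$ shows that $Z(A)$ has density at most $1/2$. Hence $\sigma(A)\ge1/2$.

**Lemma 7 (Growth).** There is a monotone function $\Lambda:2^{F^*}\to[0,1]$ such that, for any three disjoint nonempty sets $A_1,A_2,A_3$, some $i\in\{1,2,3\}$ satisfies
$$\Lambda(A_1\cup A_2\cup A_3)\ge\Lambda(A_i)+\frac1{1024\,\sigma(A_i)}.$$

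*Proof.* A *certificate on $A$* is a triple $(V,\Psi,g)$ with $g\ge0$ and the following properties:

- $V:\mathbb R^m\to\mathbb R^m$ and $\Psi:\mathbb R^m\to\mathbb R$ are Lipschitz and depend only on the coordinates in $A$.
- Each $V(z)$ is a probability vector supported on $A$.
- Almost everywhere, $\operatorname{div}V\ge\Psi$ and $|V\cdot\nabla\Psi|\le g^2/4$.

Its *value* is $\mathbb E\Psi(Z)-g/64$. Since $|\partial_if|\le f$, we may integrate by parts:
$$\mathbb E\Psi(Z)\le\int f\operatorname{div}V=-\int V\cdot\nabla f\le1.$$
Let $\Lambda(A)$ be the supremum of the values of certificates on $A$, and put $\Lambda(\emptyset)=0$. A constant $V$ with $\Psi=g=0$ is a certificate. So $\Lambda$ takes values in $[0,1]$, and it is clearly monotone.

Take certificates $(V_i,\Psi_i,g_i)$ on $A_i$ with values $v_i$, and put $\gamma_i=1/(4\sigma(A_i))$. We construct a certificate on the union with value at least $\min_i(v_i+\gamma_i/256)$. Taking suprema then proves the lemma. After relabeling, one of the following two cases holds. In both we use that $V_i\cdot\nabla\Psi_{i'}=0$ for $i\ne i'$.

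*Case 1: $g_1>\gamma_1$ and $g_2>\gamma_2$.* Choose positive weights with $\theta_1+\theta_2=1$ and $\theta_1g_1=\theta_2g_2$. Put
$$V=\theta_1V_1+\theta_2V_2,\qquad\Psi=\theta_1\Psi_1+\theta_2\Psi_2,\qquad g=\frac{\theta_1g_1+\theta_2g_2}{\sqrt2}.$$
This is a certificate, because $g^2=\theta_1^2g_1^2+\theta_2^2g_2^2$. Its value is
$$\sum_{i=1}^2\theta_i\Big(v_i+\frac{1-2^{-1/2}}{64}\,g_i\Big)\ge\min_i\Big(v_i+\frac{\gamma_i}{256}\Big).$$

*Case 2: $g_1\le\gamma_1$ and $g_2\le\gamma_2$.* We may assume $\gamma:=\gamma_1\ge\gamma_2$. Define
$$\xi(z)=z(A_1),\qquad w=\gamma\xi+\frac{\Psi_1-\Psi_2}\gamma,\qquad b=\tfrac18\max\{-1,\min\{1,w\}\},$$
and let $V=(\frac12+b)V_1+(\frac12-b)V_2$. Almost everywhere,
$$\operatorname{div}V\ge\frac{\Psi_1+\Psi_2}2+b(\Psi_1-\Psi_2)+(V_1-V_2)\cdot\nabla b.$$
We have
$$(V_1-V_2)\cdot\nabla w=\gamma+\frac{V_1\cdot\nabla\Psi_1+V_2\cdot\nabla\Psi_2}\gamma\ge\frac\gamma2,$$
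so $(V_1-V_2)\cdot\nabla b\ge\frac\gamma{16}\mathbf 1\{|w|<1\}$. Also,
$$b(\Psi_1-\Psi_2)=\gamma bw-\gamma^2b\xi\ge\frac\gamma8\mathbf 1\{|w|\ge1\}-\frac{\gamma^2}8|\xi|.$$
Therefore
$$\operatorname{div}V\ge\Psi:=\frac{\Psi_1+\Psi_2}2+\frac\gamma{16}-\frac{\gamma^2}8|\xi|.$$
Moreover, $|V\cdot\nabla\Psi|\le\gamma^2/8+\gamma^2/8$. Thus $(V,\Psi,\gamma)$ is a certificate. Since $\mathbb E|\xi(Z)|=1/(4\gamma)$, its value is at least $(v_1+v_2)/2+\gamma/64$, which suffices. ∎

### C.2 Cuts in the expected transport plan

Choose measurably an optimal plan transporting the positive part of $Z$ to its negative part. Let $H_{xy}$ be the expected mass moved between $x$ and $y$. For Borel $E\subseteq\mathbb R^d$, define
$$\omega(E)=\sum_{\{x,y\}\subseteq F}H_{xy}\operatorname{length}([x,y]\cap E),\qquad\chi(E)=\sum_{\{x,y\}\subseteq F}H_{xy}\,\#([x,y]\cap E).$$
Here $[x,y]$ is the straight segment, and length is measured in $\rho$. The measure $\omega$ has total mass $W$. The one-dimensional area formula gives
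$$\int_0^\infty\chi\big(E\cap\partial B(x,t)\big)\,dt\le\omega(E).\tag{6}$$
If a closed set $U$ meets $F$ and omits $z_0$, then
$$\tfrac12\le\sigma(U\cap F)\le\chi(\partial U).\tag{7}$$

Fix an integer $j_*$. For each $0\le j\le j_*$, take an $8t_j$-separated subset of $F$ of size $N(F,8t_j)$, and form the balls of radius $t_j$ about its points. Discard any ball containing $z_0$, which removes at most one for each $j$. Balls of equal radius $r$ are at distance at least $6r$. We write $r(B)$ for the radius of $B$, and $cB$ for its concentric dilate.

For such a ball $B=B(x,r)$ and $0\le t<r$, put
$$\kappa_B(t)=\inf\{\chi(\partial U):U\text{ closed},\ B(x,t)\subseteq U\subseteq B\}.$$
This function is nondecreasing, finite by (6), and at least $1/2$ by (7). Call $B$ *good* if $\kappa_B(r/2)\le48\,\kappa_B(r/4)$, and *bad* otherwise.

### C.3 Bad balls

**Lemma 8.** The radii of the bad balls sum to $\lesssim W$.

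*Proof. Step 1: types.* Let $B=B(x,r)$ be bad. For $\nu=0,1,\dots$, consider the interval of $t\in[0,r/4]$ on which $2^{\nu-1}\le\kappa_B(t)<2^\nu$. These intervals cover $[0,r/4]$, and $\sum_\nu2^{-\nu/2}<4$. So for some $\nu$, which we call the *type* of $B$, the interval has length greater than $2^{-\nu/2}r/16$.

Put $\tau=2^{\nu-1}$ and $s_B=2^{-\nu/2}r/32$. There are then a number $a_B\in[0,r/4-2s_B]$ and a closed set $U_B$ with
$$\kappa_B(a_B)\ge\tau,\qquad B(x,a_B+2s_B)\subseteq U_B\subseteq B,\qquad\chi(\partial U_B)\le2\tau,\qquad\kappa_B(r/2)\ge48\tau.\tag{8}$$

Fix $\nu$ and a residue class modulo $\nu+10$. Let $\mathcal B$ be the family of bad balls of type $\nu$ whose level $j$ lies in this class. Any ball of $\mathcal B$ smaller than $B\in\mathcal B$ has radius at most $s_B/32\le2^{-10}r(B)$. We will show that
$$\tau\sum_{B\in\mathcal B}s_B\le2W.\tag{9}$$
This gives $\sum_{\mathcal B}r(B)\le128\cdot2^{-\nu/2}W$. Summing over the $\nu+10$ classes and then over $\nu$ proves the lemma.

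*Step 2: parents.* Let $\mathcal C\subseteq\mathcal B$. The *$\mathcal C$-parent* of $B'\in\mathcal C$ is the smallest strictly larger ball of $\mathcal C$ that meets $B'$, if there is one. It is unique because balls of equal radius are separated. We use the following fact.

$(*)$ If $B,B'\in\mathcal C$, and $B'$ is smaller than $B$ and meets $\frac34B$, then $B'\subseteq2B_1$ for some $\mathcal C$-child $B_1$ of $B$.

To prove it, follow parents from $B'$ while they exist and remain smaller than $B$. Let $B_1$ be the last ball reached. Consecutive balls meet and their radii grow by a factor of at least $2^{10}$, so $B'\subseteq2B_1$. Hence $B_1\subseteq B$, and $B_1$ has a parent no larger than $B$. By the choice of $B_1$, that parent is $B$.

Call $B'\in\mathcal B$ *shielded* if it has a $\mathcal B$-parent $P(B')$ and $2B'$ lies in the interior of $U_{P(B')}$. Let $\mathcal F$ be the family of shielded balls.

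*Step 3: reduction to shielded balls.* For $B=B(x,r)\in\mathcal B$, let $D_B$ be $B$ with all smaller balls of $\mathcal B$ removed. These sets are pairwise disjoint.

Let $t\in[a_B,a_B+s_B]$, and suppose that $\partial B(x,t)\not\subseteq D_B$. By $(*)$, this sphere meets $2B_1$ for some $\mathcal B$-child $B_1$ of $B$. Since $2B_1$ has diameter at most $s_B/8$, it lies in the interior of $U_B$. So $B_1$ is shielded.

Each such $B_1$ accounts for an interval of $t$ of length at most $4r(B_1)$. For every other $t$, the sphere lies in $D_B$ and has $\chi$-measure at least $\tau$. Applying (6) and summing over $B$ gives
$$\tau\sum_{B\in\mathcal B}s_B\le W+4\tau\sum_{B\in\mathcal F}r(B).\tag{10}$$

*Step 4: shielded balls.* For $B=B(x,r)\in\mathcal F$, let $E_B$ be $B$ with all smaller balls of $\mathcal F$ removed. These sets are also pairwise disjoint. For $t\in[r/2,3r/4]$, let $\mathcal F_t$ be the set of $\mathcal F$-children $B_1$ of $B$ for which $2B_1$ meets $\partial B(x,t)$. Put
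$$U=B(x,t)\cup\bigcup_{B_1\in\mathcal F_t}U_{P(B_1)}.$$

Since $B$ meets $B_1$, the ball $P(B_1)$ either equals $B$ or has radius at most $2^{-10}r$. In both cases it lies in $B$. So $\frac12B\subseteq U\subseteq B$.

By $(*)$, every point of $\partial B(x,t)\setminus E_B$ lies in $2B_1$ for some $B_1\in\mathcal F_t$, and is therefore interior to $U$. Thus (8) gives
$$48\tau\le\chi(\partial U)\le\chi\big(E_B\cap\partial B(x,t)\big)+2\tau|\mathcal F_t|.$$
Integrating over $t$ and using (6),
$$12\tau\,r(B)\le\omega(E_B)+8\tau\sum_{B_1\text{ an }\mathcal F\text{-child of }B}r(B_1).$$
Each ball has at most one $\mathcal F$-parent. Summing over $B\in\mathcal F$ therefore gives $4\tau\sum_{\mathcal F}r(B)\le W$. With (10), this proves (9). ∎

### C.4 Good balls and the proof of (5)

Let $B$ be a good ball of radius $r$. By (6), $\omega(\frac38B)\ge r\kappa_B(r/4)/8$. So there is a closed set $U_B$ with
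$$\tfrac12B\subseteq U_B\subseteq B,\qquad\sigma(U_B\cap F)\le2\kappa_B(r/2)\lesssim\omega(\tfrac38B)/r.\tag{11}$$

Fix a level $j$. Using a maximal $32t_j$-separated subset of $F$, divide the good balls of this level into at most $N(F,32t_j)$ groups, with centers at most $64t_j$ apart within each group. Split each group into disjoint triples, leaving at most two balls over. Let $m_j$ be the total number of triples. Define
$$\Delta_j(y)=\Lambda\big(F^*\cap B(y,128t_j)\big)-\Lambda\big(F^*\cap B(y,t_j/8)\big)\ge0.$$
The two radii differ by a factor $2^{10}$, so telescoping gives $\sum_j\Delta_j(y)\le10$.

Apply Lemma 7 to the three sets $U_B\cap F$ of a triple, and let $B$ be the ball it selects. For $y\in\frac38B$, the ball $B(y,t_j/8)$ lies in $U_B$, while $B(y,128t_j)$ contains the whole triple. By monotonicity and (11),
$$\int_{\frac38B}\Delta_j\,d\omega\ge\frac{\omega(\frac38B)}{1024\,\sigma(U_B\cap F)}\gtrsim t_j.$$
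The balls of one level are disjoint. Hence $\sum_jt_jm_j\lesssim\int\sum_j\Delta_j\,d\omega\le10W$.

Let $b_j$ be the number of bad balls at level $j$. Counting all balls of that level,
$$N(F,8t_j)\le1+b_j+3m_j+2N(F,32t_j).$$
Multiply by $t_j$ and sum. Writing $\Sigma=\sum_{j\le j_*}t_jN(F,8t_j)$, the last term contributes at most $3+\Sigma/2$, by a shift of the index by two. Lemma 8 then gives $\Sigma\lesssim W+1$, uniformly in $j_*$. Since $\int_0^1N(F,t)\,dt\le8\sum_{j\ge0}t_jN(F,8t_j)$, this proves (5). ∎

### C.5 Proof of Theorem 2

Choose $z_0\in S$. Given $z_0,\dots,z_{i-1}$, let $\eta_i=\sup_{x\in S}\rho(x,\{z_0,\dots,z_{i-1}\})$. Stop if $\eta_i=0$ or $i>\varepsilon n/2$. Otherwise choose $z_i\in S$ at distance at least $\eta_i/2$ from the earlier points. Call the resulting set $F=\{z_0,\dots,z_m\}$ the *greedy net*. Then $m\le\varepsilon n/2$, and either $F=S$ or $|F|>\varepsilon n/2$.

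If $N(S,t)>i$, then $\eta_i\ge t/2$ by the pigeonhole principle. Consequently $N(F,t/4)\ge\min\{N(S,t),\varepsilon n/2\}$, and
$$J(S,\varepsilon n)\le\frac8{\varepsilon n}\int_0^1N(F,t)\,dt.$$
If $m=0$, the integral equals one. Otherwise, Lemma 6 and (5) bound it by a constant multiple of $\varepsilon nR_\varepsilon(S)+1$. ∎

## Appendix D. Proofs of the Guarantees and of Sharpness

### D.1 Proof of Theorem 1

Privacy follows from Lemma 3, the privacy of Release, and composition.

Put $u=\varepsilon n/d$. If $N(S,1/2)>u$, then $J(S,u)\ge1/2$ and the first inequality is trivial. Otherwise $u\ge1$, so $1/(\varepsilon n)\le J(S,u)$.

Let $F$ be the greedy net, and put $\eta=\sup_{x\in S}\rho(x,F)$. If $\eta>0$, then $F$ is $\eta/2$-separated and has more than $\varepsilon n/2$ points. Hence $\eta\le4J(S,\varepsilon n)\le4J(S,u)$.

Lemma 6 gives $\Gamma(F)\lesssim\varepsilon nR_\varepsilon(S)+1$, and this bound is trivial when $|F|=1$. By (1) and Lemma 1, the error on $X\in S^n$ is at most a constant multiple of
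$$\frac{\Gamma(F)+1}{\varepsilon n}+\mathbb E\Big[\frac1n\sum_i\rho(x_i,T)+\frac1{\varepsilon n}\sum_{v\in T}\rho(v,F)\Big].$$
Lemma 4 now gives the first inequality.

For the second, Theorem 2 yields $J(S,u)\le dJ(S,\varepsilon n)\lesssim dR_\varepsilon(S)+d/(\varepsilon n)$. Applied with budget $\varepsilon/d$, it also yields $J(S,u)\lesssim R_{\varepsilon/d}(S)+d/(\varepsilon n)$. Finally, $R_\varepsilon(S)\le R_{\varepsilon/d}(S)$. ∎

### D.2 Proof of Corollary 1

Let $k\ge2$. Integration gives $J(S,u)\le2(A/u)^{1/k}$. If $A\le\varepsilon n$, choose $\ell$ in (2) with $t_\ell/2<(A/\varepsilon n)^{1/k}\le t_\ell$. The sum in (2) is dominated by a geometric series of ratio at least $\sqrt2$, so
$$R_\varepsilon(S)\lesssim(A/\varepsilon n)^{1/k}.\tag{12}$$
For $A>\varepsilon n$, (12) is trivial.

Let $k=1$. Then $J(S,\varepsilon n/d)\lesssim Ad\log(\varepsilon n)/(\varepsilon n)$. Taking $\ell=\lceil\log_2\varepsilon n\rceil$ in (2) gives $R_\varepsilon(S)\lesssim A\log^2(\varepsilon n)/(\varepsilon n)$.

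For curves we use the following result of [2]. If $\varepsilon n\ge2$, there is an $\varepsilon$-DP synthetic-data mechanism on $[0,1]^n$ with expected $W_1$ error $\lesssim\log^{3/2}(\varepsilon n)/(\varepsilon n)$ on every input. Pull the records back along a $1$-Lipschitz parametrization of the curve, run this mechanism, and push its output forward. This gives the same bound for $R_\varepsilon(S)$. Also, $N(S,t)\le2/t$.

In each case, Theorem 1 completes the proof. ∎

### D.3 Proof of Proposition 1

**Construction of the hard family.** Let $2\le k<d$, $D=d-k$ and $w=\lceil D/(2\varepsilon)\rceil\le d/\varepsilon$. Let $t=1/b$ for a positive integer $b$. Take a set $\mathcal A\subseteq\{t,2t,\dots,1\}^k$ of $M$ sites, where $wM\le n$. For $y=(y_a)_{a\in\mathcal A}$ with $y_a\in\{0,1\}^D$, put
$$S_y=\{0\}\cup\{(a,ty_a):a\in\mathcal A\}.$$

These sets belong to $\mathcal S_k$. For $s\le t$, we have $N(S_y,s)\le1+b^k\le(2/s)^k$. For $t<s\le1$, separation must occur in the first $k$ coordinates, so $N(S_y,s)\le(1+1/s)^k\le(2/s)^k$.

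Let the dataset $X_y$ contain $w$ copies of each point $(a,ty_a)$, with all remaining records at $0$.

**Error on the hard family.** Draw $y$ uniformly and let $Y=\mathcal M(X_y)$. The open balls of radius $t/2$ about the points $(a,tv)$, for $a\in\mathcal A$ and $v\in\{0,1\}^D$, are disjoint. Let $\phi_{a,v}$ be $n/w$ times the $\mu_Y$-mass of the corresponding ball, and put $Q=\frac{2n}{wt}W_1(\mu_{X_y},\mu_Y)$.

Mass missing from a correct ball must travel at least $t/2$, and so must mass placed in an incorrect ball. Thus
$$Q\ge\sum_a(1-\phi_{a,y_a}),\qquad Q\ge\sum_a\sum_{v\ne y_a}\phi_{a,v}.$$
Changing $y_a$ replaces $w$ records. Averaging the group-privacy inequality over all such changes gives
$$\mathbb E\phi_{a,y_a}\le\frac{e^{\varepsilon w}}{2^D-1}\,\mathbb E\sum_{v\ne y_a}\phi_{a,v}\le5\,\mathbb E\sum_{v\ne y_a}\phi_{a,v},$$
where we used $\varepsilon w\le D/2+1$. Hence $M\le6\,\mathbb EQ$, and some $y$ satisfies
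$$\operatorname{Err}(\mathcal M,S_y)\ge\frac{wtM}{12n}.\tag{13}$$

**Part (a).** Take $k=2$ and $M=b^2$, so that $wM\le n$. Since $D\ge d/3$, (13) gives error $\gtrsim db/(\varepsilon n)$. On the other hand, $N(S_y,s)\le\min\{4s^{-2},2b^2\}$. Letting $\ell\to\infty$ in (2) gives $R_\varepsilon(S_y)\lesssim b/(\varepsilon n)$.

**Part (b).** The upper bounds are (12) and Corollary 1 with $A=2^k$. For the lower bound, take $M=\lfloor n/w\rfloor\ge1$ and $b=\lceil M^{1/k}\rceil$. Then $wM\ge n/2$ and $t\ge\frac12(D/(2\varepsilon n))^{1/k}$. Since $d\le2^kD$, (13) gives error $\gtrsim(d/\varepsilon n)^{1/k}$.

**Part (c).** We may assume $\beta\le1$. Let $\phi(Y)=\int\rho(x,0)\,d\mu_Y(x)\ge0$. Since $R_\varepsilon(\{0\})=0$, we have $\mathbb E\phi\le\beta/(\varepsilon n)$ on the all-zero dataset.

By (2) and the hypothesis, $\operatorname{Err}(\mathcal M,\{0,\mathbf 1\})\le C_1K/(\varepsilon n)$ for an absolute constant $C_1$. Move $\lceil(C_1K+1)/\varepsilon\rceil$ records to the corner $\mathbf 1$, which is possible when $C$ is large enough. On this dataset, $\mathbb E\phi\ge1/(\varepsilon n)$. Group privacy now gives $1\le e^{C_1K+2}\beta$. ∎
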